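# A MINIMAX THEORY FOR GENERATOR-BASED SYMMETRY DISCOVERY IN ANALYTIC DICTIONARIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Generator-based methods discover a continuous symmetry by fitting a surrogate to data and finding the vector fields that annihilate it. Existing perturbation guarantees require the surrogate's derivatives to be accurate to within the spectral gap $\lambda$. We determine how much data the task itself requires. We consider a fixed finite-dimensional dictionary of real-analytic generators, possibly nonlinear, and targets of Hölder smoothness $s>1$ on a domain in $\mathbb R^d$, with the gap measured on an interior subdomain. We first show that a surrogate with $L^2$ error $\eta\lesssim\lambda^{s/(s-1)}$ determines the symmetry to within $O(\eta/\lambda)$, whatever its derivatives. We then find the minimax error, up to constants and for small $\lambda$, for invariant functions with an $r$-dimensional orbit space. This result assumes that the dictionary contains a nontrivial analytic family of such symmetries, and holds in white noise or, for $s>d/2$, in Gaussian regression with unknown design. At a sample size of order $\lambda^{-(2s+r/2)/(s-1)}\sqrt{\log(1/\lambda)}$, the error falls from a constant to $o(\lambda^{1/(s-1)})$. This happens polynomially earlier than any surrogate can be guaranteed to meet the derivative requirement. The upper bounds also cover equivariance and, with a further logarithmic factor, distributional symmetry.

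## 1 INTRODUCTION

Symmetry discovery seeks the transformations that preserve an unknown function, distribution, or differential equation. A common strategy chooses a dictionary of candidate generators, measures how much each one violates the symmetry relation, and returns the directions with no violation (Moskalev et al., 2022; Shaw et al., 2024; Hu et al., 2025; Otto et al., 2025). The target is unknown, so the violation is computed from a surrogate.

Anonymous (2027) gave a common analysis of this strategy. The true generators form the $k$-dimensional kernel of a *symmetry-measuring operator* $\mathcal A$, whose smallest positive singular value is the spectral gap $\lambda$. If a surrogate operator satisfies $\|\widehat{\mathcal A}-\mathcal A\|_{\rm op}\le\delta<\lambda/2$, then the recovered and true projectors obey

$$\|\widehat P-P\|_{\rm HS}\lesssim\sqrt k\,\delta/\lambda.\tag{1}$$

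Kreider et al. (2025) proved a perturbation bound of the same type for differential equations, using local estimates of derivatives. Since $\mathcal A$ differentiates the target, these results make symmetry discovery depend on derivative estimation. That is harder than the prediction problem the symmetry was meant to simplify. Anonymous (2027) names the connection between finite data and this theory as an open priority.

Most statistical work on symmetry addresses other questions. Tahmasebi & Jegelka (2023) show that a known group reduces the dimension in prediction rates to that of its orbit space, and Christie & Aston (2024) obtain such rates for an unknown group. Soleymani et al. (2026) identify subgroups of a known finite group. Shaw et al. (2025) show that approximate annihilators generate approximate invariances. For translations, the problem is index-space estimation, where Dalalyan et al. (2008) obtain a nearly parametric rate with up to four indices. These works do not determine what a small gap costs.

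We therefore ask: *how many samples does it take to discover a symmetry with spectral gap $\lambda$, and must the target be learned first?*

The target need not be learned first. For an analytic dictionary, the residual $\mathcal Au$ of a wrong generator $u$ can oscillate rapidly across the true orbits but not along them. Averaging along an approximately correct flow thus preserves the gap, and it removes a derivative from the noise. Our contributions are:

- **Stability under prediction error.** With a modified loss, the derivative error $\delta$ in (1) is replaced by the $L^2$ error of the surrogate, provided that error is at most a small multiple of $\lambda^{s/(s-1)}$ (Theorem 3.1).
- **A finite-sample guarantee.** Given a lower bound on the gap, one estimator recovers the symmetry without knowing its dimension or its orbits (Theorem 3.2).
- **The minimax error.** For invariant functions, under the assumptions summarized in the abstract, we prove matching lower bounds, including the logarithm in the threshold (Theorem 3.3).
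- **A separation from operator estimation.** In the same setting, the condition $\delta<\lambda/2$ cannot be guaranteed until the sample size is polynomially larger than this threshold, even if the symmetry is known.

Several tools have precedents. Moving derivatives onto test functions underlies average derivative estimation (Härdle & Stoker, 1989) and weak-form equation discovery (Messenger & Bortz, 2021), and Ko et al. (2024) train with finite flows. Lemma A.1 adapts the Bautin-ideal argument of Françoise & Yomdin (1997). We also use random-sign priors (Ingster & Suslina, 2003) and median-of-means tournaments (Lugosi & Mendelson, 2020). Our two-term rate is analogous to the rate for one singular subspace of a noisy rectangular matrix (Cai & Zhang, 2018).

## 2 A STATISTICAL MODEL OF SYMMETRY DISCOVERY

Fix nonempty bounded open sets $\Omega_0\Subset\Omega_1\Subset\Omega\subset\mathbb R^d$, with $\Omega$ connected. Fix also $s>1$ and a large constant $L$. The target $f:\mathbb R^d\to\mathbb R^p$ satisfies $\|f\|_{C^s}\le L$. This means that its derivatives up to order $s_0=\lceil s\rceil-1$ are bounded by $L$, and those of order $s_0$ are $(s-s_0)$-Hölder with constant $L$. We write $\|g\|$ for the norm in $L^2(\Omega_1)$ and $\|g\|_{\Omega_0}$ for the norm in $L^2(\Omega_0)$.

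**Dictionary.** Let $\mathcal H$ be a finite-dimensional Euclidean space. Each $v\in\mathcal H$ determines, linearly, an operator

$$D_vg=\xi_v\cdot\nabla g+a_vg.$$

The vector field $\xi_v$ and the $p\times p$ matrix $a_v$ are real-analytic near $\overline\Omega$. The dictionary need not be closed under brackets or generate a compact group. The symmetry-measuring operator is $\mathcal Av=D_vf$. Table 1 lists the main cases.

Table 1: Target symmetries covered by the operator $D_v$.

| Target symmetry | Target $f$ | Residual $D_vf$ |
|---|---|---|
| Invariance | scalar function | $\xi_v\cdot\nabla f$ |
| Equivariance, linear output action $B_v$ | vector function | $\xi_v\cdot\nabla f-B_vf$ |
| Distribution | density | $\nabla\cdot(f\xi_v)$ |
| Dynamics $\dot x=f(x)$ | vector field | $[\xi_v,f]$ |

**Spectral gap.** The true symmetry is $V_f=\{v:D_vf=0\text{ on }\Omega\}$, and $k=\dim V_f$. For $0<\lambda\le1$, let $\mathcal F(\lambda)$ be the set of targets with

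$$\|D_uf\|_{\Omega_0}\ge\lambda\operatorname{dist}(u,V_f)\qquad\text{for all }u\in\mathcal H.\tag{2}$$

We measure error by $\rho(V,W)=\|P_V-P_W\|_{\rm HS}$, where $P_V$ is the orthogonal projector onto $V$.

**Orbit number.** For a subspace $V\subset\mathcal H$, a *$V$-path* is a finite concatenation of trajectories of fields $\xi_v$ with $v\in V$ and $|v|=1$. It must stay in $\Omega$ and have total duration at most $L$. Let $N_V(h)$ be the least number of open balls of radius $h$ such that every point of $\overline\Omega_1$ is joined to one of them by a $V$-path. This counts orbits at resolution $h$, and it is always $O(h^{-d})$.

Let $\mathcal F(\lambda,r)$ consist of the $f\in\mathcal F(\lambda)$ with $N_{V_f}(h)\le Lh^{-r}$ for all $h\le1$. Section 4 verifies this condition when the orbits have codimension $r$.

**Data.** We consider three observation models.

- **(W) White noise.** We observe $f$ on $\Omega$ in Gaussian white noise of level $n^{-1/2}$.
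- **(R) Regression with unknown design.** Here $s>d/2$. We observe $n$ independent pairs $(X_i,f(X_i)+\zeta_i)$. The $X_i$ have an unknown density on $\Omega$ with values in $[1/L,L]$, and the $\zeta_i$ are independent standard Gaussians.
- **(M) Second moments only.** We observe either $n$ samples from the density $f$, or $n$ regression pairs. In the second case the design density is known and at least $1/L$, and the noise is conditionally centered with variance at most $L$.

Constants $c,C$ depend only on the dictionary, the domains, $s$ and $L$. In Theorem 3.3 they also depend on the family assumed there.

## 3 OPTIMAL RECOVERY OF THE GENERATOR SUBSPACE

### 3.1 Stability under Prediction Error

The usual loss of a subspace $V$ with orthonormal basis $(v_i)$ is $\sum_i\|D_{v_i}\hat f\|^2$. We allow the surrogate to be corrected before it is differentiated:

$$\mathcal E_V(\hat f)=\inf_{g\in C^1(\mathbb R^d)}\Big\{\|\hat f-g\|^2+\sum_i\|D_{v_i}g\|^2\Big\}.\tag{3}$$

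This loss does not depend on the basis and is finite for every $\hat f\in L^2(\Omega_1)$.

**Theorem 3.1.** *Let $f\in\mathcal F(\lambda)$ and $\hat f\in L^2(\Omega_1)$. Assume:*

- *(Prediction error) $\|\hat f-f\|\le\eta\le c\lambda^{s/(s-1)}$.*
- *(Optimization) $\widehat V$ has dimension $k$ and minimizes $\mathcal E_V(\hat f)$ over $k$-dimensional subspaces to within $\eta^2$.*

*Then $\rho(\widehat V,V_f)\le C\eta/\lambda$.*

The proof is given in Appendix A.2. Smoothing the surrogate and applying (1) would give only $\eta^{1-1/s}/\lambda$. Theorem 3.1 shows that this loss of a derivative is avoidable.

### 3.2 Recovery from Finite Data

Theorem 3.1 still requires a good predictor. The next result does not.

**Theorem 3.2.** *There are constants $\varepsilon,C>0$ with the following property. For $0<\lambda\le1$, put $h=(\varepsilon\lambda)^{1/(s-1)}$. There is an estimator $\widehat V$ that uses $\lambda$ but neither $k$ nor the orbit number of the target. Let $f\in\mathcal F(\lambda)$ and $N=N_{V_f}(h)$. Assume:*

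- *(Models W and R) $n\ge Ch^{-2s}\big(\sqrt{N\log(1/h)}+\log(1/h)\big)$; or*
- *(Model M) $n\ge Ch^{-2s}\sqrt N\log(1/h)$.*

*Then, with probability at least $0.9$, $\dim\widehat V=k$ and*

$$\rho(\widehat V,V_f)\le C\left(\frac1{\lambda\sqrt n}+\frac{\sqrt N}{n\lambda^2h}\right).\tag{4}$$

The proof is given in Appendices A.3 and A.4. The estimator has two stages. The first compares candidate subspaces by how much signal energy lies in their nearly invariant functions. This locates $V_f$ to within $O(h)$. Estimating the energy in $N$ dimensions incurs noise $\sqrt N/n$, whereas estimating the signal itself incurs $N/n$. The second stage averages residuals along the flows just found and solves a linear system for each generator.

### 3.3 The Minimax Error

Let $\mathcal R(n,\lambda)$ be the infimum of the errors that some estimator guarantees with probability $0.9$ uniformly over $\mathcal F(\lambda,r)$. A lower bound needs symmetries that can be confused with one another, so we assume that the dictionary contains a family of them.

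**Theorem 3.3.** *Consider invariance ($p=1$, $a_v=0$) in model (W) or (R), and let $1\le r<d$. Assume:*

- *(Analytic invariants) The map $(t,x)\mapsto\pi_t(x)\in\mathbb R^r$ is analytic near $[-1,1]\times\overline\Omega$, and $\nabla\pi_0$ has rank $r$ somewhere in $\Omega$.*
- *(Moving symmetry) The spaces $V_t=\{v:\xi_v\cdot\nabla\pi_t=0\text{ on }\Omega\}$ have constant dimension, and $t\mapsto P_{V_t}$ has nonzero derivative at $0$.*
- *(Orbit dimension) $N_{V_t}(h)\le Lh^{-r}$ for all $t$ and all $h\le1$.*

*Define*

$$n_*=\lambda^{-\frac{2s+r/2}{s-1}}\sqrt{\log(1/\lambda)},\qquad n_{\rm op}=\lambda^{-\frac{2s+r}{s-1}}.$$

*For all sufficiently small $\lambda$, the following hold.*

*(a) If $n\le cn_*$, then $\mathcal R(n,\lambda)\ge c$.*

*(b) If $n\ge Cn_*$, then*

$$\mathcal R(n,\lambda)\asymp\frac1{\lambda\sqrt n}+\frac1n\,\lambda^{-\frac{2s-1+r/2}{s-1}}.\tag{5}$$

*(c) Suppose $n\le cn_{\rm op}$. For every estimator $\widehat{\mathcal A}$ of $\mathcal A:\mathcal H\to L^2(\Omega_0)$, even one that is told $V_f$, some $f\in\mathcal F(\lambda,r)$ has $\|\widehat{\mathcal A}-\mathcal A\|_{\rm op}\ge\frac12\|\mathcal A\|_{\rm op}$ with probability at least $0.9$.*

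*(d) For each $0\le t\le c$ there are $f,f'\in\mathcal F(\lambda,r)$ with $\rho(V_f,V_{f'})\ge ct$ and $\|f-f'\|\le C\min\{\lambda t,\lambda^{s/(s-1)}\}$.*

The proof is given in Appendix A.5. Parts (a) and (b) describe an abrupt transition. Over a constant-factor increase in sample size, the minimax error drops from a constant to $O(\lambda^{1/(s-1)}/\sqrt{\log(1/\lambda)})$. The second term of (5) then dominates until $n\asymp n_{\rm op}$, after which the rate is parametric.

Part (c) shows that the hypothesis of (1) cannot be guaranteed anywhere in the window $Cn_*\le n\le cn_{\rm op}$, although the symmetry is accurately recoverable throughout it. Part (d) shows that both the rate and the range of $\eta$ in Theorem 3.1 are optimal up to constants.

## 4 EXAMPLES

The following proposition controls the orbit number. Its second part allows singular orbits. The proof is given in Appendix A.6.

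**Proposition 4.1.** *For sufficiently large $L$, the bound $N_V(h)\le Lh^{-r}$ holds for all $h\le1$ in each of the following cases.*

*(a) The fields of $V$ span at least $d-r$ dimensions at every point of $\overline\Omega_1$. Here $L$ is locally uniform in $V$.*

*(b) $\Omega$ is a ball centered at the origin, and $V$ is the Lie algebra of a compact connected group $H\subset\mathrm{SO}(d)$ whose largest orbits have codimension $r$.*

**Compact symmetries.** Let $\Omega$ be a centered ball and $\mathcal H=\mathfrak{so}(d)$ or $\mathfrak{gl}(d)$. Theorem 3.3 applies to every $\mathfrak h\subset\mathfrak{so}(d)$ that is the symmetry algebra of some $C^1$ function and is not an ideal of $\mathfrak{so}(d)$.

To see this, recall that finitely many polynomial invariants of the corresponding compact group separate its orbits. Hence $r$ of them form a map $\pi$ of generic rank $r$. A field annihilating $\pi$ is tangent to generic orbits, so it annihilates the given function and belongs to $\mathfrak h$. Take $\pi_t(x)=\pi(e^{-tB}x)$, where $B\in\mathfrak{so}(d)$ does not normalize $\mathfrak h$.

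For instance, $\mathfrak{so}(m)\oplus\mathfrak{so}(d-m)$ with $0<m<d$ and $d\ge3$ has $r=2$. With $s=2$, the white-noise threshold is $\lambda^{-5}\sqrt{\log(1/\lambda)}$ in every fixed dimension. The classical gradient rate $n^{-(s-1)/(2s+d)}$ (Stone, 1982) reaches $\lambda$ only at $n\asymp\lambda^{-(4+d)}$.

**Lorentz symmetry.** Let $\mathcal H=\mathfrak{gl}(d)$ and $0\notin\overline\Omega$. Take $\pi_t(x)=-(1+t/2)x_1^2+x_2^2+\dots+x_d^2$. Then $V_t$ is the Lorentz algebra of this form, and Theorem 3.3 applies with $r=1$.

**Nonlinear symmetry.** Let $d=2$, $\mathcal H=\operatorname{span}\{\partial_1,\partial_2,x_1\partial_2\}$ and $\pi_t(x)=x_2-tx_1^2$. Then $V_t$ is spanned by $\partial_1+2tx_1\partial_2$, whose flow is quadratic in time along parabolas, and again $r=1$.

## 5 CONCLUSION

For a fixed analytic dictionary, symmetry discovery does not require derivative estimation. Under the assumptions of Theorem 3.3, its minimax error is given by (5) above a threshold set by the gap, the smoothness, and the dimension of the orbit space.

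Several questions remain. Our lower bounds concern invariance, so optimality for the other rows of Table 1 is open. The estimator needs a lower bound on the gap, and we assume the gap is visible away from the boundary. Constants are not tracked in $d$ or $\dim\mathcal H$. The first stage searches a net whose size is polynomial in $1/\lambda$ with a degree that grows with $\dim\mathcal H$, and we make no claim of efficient computation for large dictionaries.

## A PROOFS

In A.1–A.4 we put $h=(\varepsilon\lambda)^{1/(s-1)}$, so that $\lambda h=h^s/\varepsilon$. We decrease $\varepsilon$ finitely many times. Until it is fixed, the constants $c,C$ do not depend on it.

### A.1 The Gap Survives Averaging along a Flow

**Lemma A.1.** *Let $F(z,\tau)$ be an $\mathbb R^p$-valued analytic function near $Z\times\{0\}$, where $Z$ is a compact subset of a Euclidean space. There are $T_0,C>0$ and $\kappa_0,\dots,\kappa_m\in C_c^\infty(0,1)$ such that*

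$$|F(z,0)|\le C\max_j\Big|\int_0^1\kappa_j(t)F(z,Tt)\,dt\Big|\qquad(z\in Z,\ 0<T\le T_0).$$

*Proof.* By taking the union of the kernels for the components, we may assume $p=1$. Write $F=\sum_ib_i(z)\tau^i$ and fix $z_0\in Z$. Rings of analytic germs are Noetherian. Hence, for some $m$, the germs $b_0,\dots,b_m$ generate an ideal containing every $b_i$.

Let $I$ be the ideal they generate among germs at $(z_0,0)$. The germ $G=\tau^{-m-1}(F-\sum_{i\le m}b_i\tau^i)$ lies in $I+(\tau^j)$ for every $j$. By Krull's intersection theorem it lies in $I$. Thus $G=\sum_{i\le m}b_i(z)G_i(z,\tau)$ near $(z_0,0)$, with analytic $G_i$. On a smaller neighborhood,

$$\Big|F(z,\tau)-\sum_{i\le m}b_i(z)\tau^i\Big|\le C|\tau|^{m+1}\max_{i\le m}|b_i(z)|.\tag{6}$$

Expanding the $G_i$ in $\tau$ gives (6) on the same neighborhood for any larger $m$. By compactness, (6) holds with a single $m$ for all $z\in Z$ and small $\tau$.

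Choose $\kappa_j$ with $\int\kappa_j(t)t^i\,dt=\mathbf 1_{i=j}$ for $i,j\le m$. For $T\le1$, (6) gives

$$\int\kappa_j(t)F(z,Tt)\,dt=b_jT^j+O\big(T\max_{i\le m}|b_i|T^i\big).$$

For small $T$, the largest of these integrals in absolute value is at least $\frac12\max_j|b_j|T^j\ge\frac12|b_0|$. □

Let $\phi^v_\tau$ be the flow of $\xi_v$. Define

$$U^v_\tau g(x)=M_\tau(x)\,g(\phi^v_\tau x),\qquad\partial_\tau M_\tau(x)=M_\tau(x)\,a_v(\phi^v_\tau x),\quad M_0=I.$$

Then $\partial_\tau U^v_\tau g=U^v_\tau D_vg$. In particular, $U^v_\tau f=f$ for $v\in V_f$, as long as the trajectory stays in $\Omega$.

Apply Lemma A.1 to

$$F(z,\tau)=\big(U^v_\tau D_uU^{v_0}_{-\tau}Q\big)(x),\qquad z=(x,v,v_0,u,Q).\tag{7}$$

Here $x\in\overline\Omega_0$, the vectors $v,v_0,u$ lie in the unit ball of $\mathcal H$, and $Q$ is a polynomial of degree at most $s_0$. The coefficients of $Q$ range over a ball large enough to include the Taylor polynomials of all targets at points of $\overline\Omega_0$. The function $F$ is analytic, because solutions of analytic ODEs depend analytically on their parameters. It does not depend on $f$.

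With the resulting kernels, set

$$A_{v,T}g=\Big(\int_0^1\kappa_j(t)\,U^v_{Tt}g\,dt\Big)_{j\le m}.$$

Decrease $T_0\le1$ so that all flows used, started in a fixed neighborhood of $\overline\Omega_0$, stay in a compact subset of $\Omega_1$. A change of variables and an integration by parts in $t$ give, for $|v|\le1$,

$$\|A_{v,T}g\|_{\Omega_0}\le C\|g\|,\qquad\|A_{v,T}D_vg\|_{\Omega_0}\le CT^{-1}\|g\|.\tag{8}$$

The same bounds hold with that neighborhood in place of $\Omega_0$.

**Lemma A.2.** *Let $f\in\mathcal F(\lambda)$, $|v|\le1$, $0<T\le T_0$ and $T\operatorname{dist}(v,V_f)\le h$. Then, for all $u\in\mathcal H$,*

$$\|A_{v,T}D_uf\|_{\Omega_0}\ge c\lambda\operatorname{dist}(u,V_f).$$

*Proof.* We may assume $u\perp V_f$ and $|u|=1$. Let $v_0=P_{V_f}v$, fix $x\in\overline\Omega_0$, and let $0\le\tau\le T$. For any $g\in C^1$, the value $(U^v_\tau D_uU^{v_0}_{-\tau}g)(x)$ is a linear combination, with bounded coefficients, of $g(y)$ and $\nabla g(y)$, where

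$$y=\phi^{v_0}_{-\tau}\phi^v_\tau x,\qquad|y-x|\le C\tau|v-v_0|\le Ch.$$

For $g=f$, this value is $U^v_\tau D_uf(x)$, since $U^{v_0}_{-\tau}f=f$. For $g=Q$, the Taylor polynomial of $f$ at $x$, it is $F(z,\tau)$. By Taylor's theorem the two differ by at most $Ch^{s-1}$. Moreover, $F(z,0)=D_uf(x)$. Lemma A.1 therefore yields

$$|D_uf(x)|\le C|A_{v,T}D_uf(x)|+Ch^{s-1}.$$

Take norms in $L^2(\Omega_0)$ and use (2). The last term is $C\varepsilon\lambda$, which is absorbed for small $\varepsilon$. □

### A.2 Stability under Prediction Error

The loss $\mathcal E_V(g)$ is the squared distance from $(g,0)$ to a linear subspace of a Hilbert space, and it is at most $\|g\|^2$. Hence $\mathcal E_V(g)=\langle g,S_Vg\rangle$ for an operator $0\le S_V\le I$, and $\mathcal E_V^{1/2}$ is a seminorm.

**Lemma A.3.** *For $f\in\mathcal F(\lambda)$, any subspace $V$, and any unit vector $v\in V$,*

$$\mathcal E_V(f)^{1/2}\ge c\lambda\min\{\operatorname{dist}(v,V_f),h\}.$$

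*Proof.* Assume $\theta=\operatorname{dist}(v,V_f)>0$ and put $T=\min\{T_0,h/\theta\}$. For any $g\in C^1$, Lemma A.2 with $u=v$ and (8) give

$$c\lambda\theta\le\|A_{v,T}D_vf\|_{\Omega_0}\le CT^{-1}\|f-g\|+C\|D_vg\|.$$

Multiply by $T$ and take the infimum over $g$. □

*Proof of Theorem 3.1.* Choosing $g=f$ in (3) gives $\mathcal E_{V_f}(\hat f)\le\eta^2$. Hence $\mathcal E_{\widehat V}(\hat f)\le2\eta^2$ and $\mathcal E_{\widehat V}(f)^{1/2}\le3\eta$. If $\eta$ is a small enough multiple of $\lambda h$, Lemma A.3 gives $\operatorname{dist}(v,V_f)\le C\eta/\lambda$ for every unit $v\in\widehat V$. Finally, for an orthonormal basis $(v_i)$ of $\widehat V$, we have $\rho(\widehat V,V_f)^2=2\sum_i\operatorname{dist}(v_i,V_f)^2$. □

### A.3 Surrogates Built from Data

A *surrogate at level $\sigma$* is a random linear functional

$$\hat f(\psi)=\langle f+b,\psi\rangle+z(\psi),\qquad\psi\in L^2(\Omega_1),$$

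with $\|b\|\le\sigma$, $\mathbb Ez(\psi)=0$ and $\mathbb Ez(\psi)^2\le\sigma^2\|\psi\|^2$. It is *sub-Gaussian* if $\mathbb Ee^{z(\psi)}\le e^{\sigma^2\|\psi\|^2/2}$. We evaluate surrogates only on finite-dimensional spaces. For a finite-rank operator $B$, the expression $\langle\hat f,B\hat f'\rangle$ is then well defined.

Each model gives a surrogate at level $Cn^{-1/2}$.

**Model (W).** The observation itself is a sub-Gaussian surrogate. Auxiliary Gaussian noise splits it into four independent copies at twice the noise level.

**Model (M).** Use $n^{-1}\sum_i\psi(X_i)$ for a density. For regression with responses $Y_i$ and design density $q$, use $n^{-1}\sum_iY_i\cdot\psi(X_i)/q(X_i)$. Both are unbiased and have variance at most $C\|\psi\|^2/n$.

**Model (R).** Tile $\mathbb R^d$ by cubes of volume $C_0(\log n)/n$, where $C_0$ is large. For large $n$, the cubes meeting $\Omega_1$ lie in $\Omega$. On each of them, fit a polynomial of degree $s_0$ by least squares.

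An $L^2$-orthonormal polynomial basis on a cube is bounded by $C(\text{volume})^{-1/2}$. Bernstein's inequality for the entries, with a union bound, shows that all normalized empirical Gram matrices lie between $cI$ and $CI$ with probability at least $1-1/n$. Condition on such a design. The noise is Gaussian with covariance at most $C/n$. The bias is the Taylor remainder minus its least-squares fit, so its norm is at most $C((\log n)/n)^{s/d}\le Cn^{-1/2}$. The surrogate is therefore sub-Gaussian.

**Lemma A.4.** *Let $\hat f,\hat f'$ be independent surrogates at level $\sigma$, let $B$ have finite rank, and let $\nu\ge1$. With probability at least $1-1/\nu$,*

$$|\langle\hat f,B\hat f'\rangle-\langle f,Bf\rangle|\le C\sigma\sqrt\nu\,(\|Bf\|+\|B^*f\|)+C\sigma^2\big(\sqrt\nu\,\|B\|_{\rm HS}+\nu\|B\|_{\rm op}\big).$$

*For sub-Gaussian surrogates, the probability is at least $1-e^{-\nu}$.*

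*Proof.* Write the errors as $e=b+z$ and $e'=b'+z'$. The difference equals $e(Bf)+e'(B^*f)+\langle e,Be'\rangle$. Its second moment is at most $C\sigma^2(\|Bf\|^2+\|B^*f\|^2)+C\sigma^4\|B\|_{\rm HS}^2$, which proves the first claim.

In the sub-Gaussian case, all terms except $\langle z,Bz'\rangle$ are constant or linear in the noise and obey the stated bound. Let $\mathsf g$ be an independent standard Gaussian vector on a finite-dimensional space containing the ranges of $B$ and $B^*$. Conditioning twice gives

$$\mathbb Ee^{t\langle z,Bz'\rangle}\le\mathbb Ee^{t^2\sigma^2\|Bz'\|^2/2}=\mathbb Ee^{t\sigma\langle\mathsf g,Bz'\rangle}\le\mathbb Ee^{t^2\sigma^4\|B^*\mathsf g\|^2/2}\le e^{t^2\sigma^4\|B\|_{\rm HS}^2}\tag{9}$$

whenever $|t|\sigma^2\|B\|_{\rm op}\le1/2$. A Chernoff bound finishes the proof. □

### A.4 The Finite-Sample Guarantee

Write $N_V=N_V(h)$ and $N=N_{V_f}$.

**Lemma A.5.** *For each subspace $V$ there is a space $E_V\subset L^2(\Omega_1)$ of dimension at most $CN_V$ such that, whenever $\|g\|_{C^s}\le L$,*

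$$\operatorname{dist}(g,E_V)\le Ch^s+C\sup_{v\in V,\,|v|=1}\|D_vg\|_{L^\infty(\Omega)}.$$

*Proof.* Fix an optimal family of balls. A sequence of flows that carries $x$ into one of the balls also carries a neighborhood of $x$ into it. By compactness, there are a Borel index $j(x)$ and a Borel endpoint map $\Phi$ such that $\Phi(x)$ lies in ball $j(x)$.

Integrating $\partial_\tau U^v_\tau g=U^v_\tau D_vg$ along the path gives a bounded Borel matrix $M(x)$, independent of $g$, with

$$|g(x)-M(x)g(\Phi(x))|\le C\sup_v\|D_vg\|_{L^\infty(\Omega)}.$$

Let $E_V$ consist of the functions $x\mapsto M(x)Q_{j(x)}(\Phi(x))$, with one arbitrary polynomial $Q_j$ of degree at most $s_0$ for each ball. The Taylor polynomials of $g$ at the centers give the claimed approximation. □

**Stage 1: candidates.** Partition each Grassmannian of $\mathcal H$ into cells of diameter at most $h^s$, using at most $Ch^{-C}$ cells in total. In each cell, choose a subspace that minimizes $N_V$. Call these subspaces the candidates, and let $V_*$ be the candidate in the cell of $V_f$. Then $\dim V_*=k$ and $N_{V_*}\le N$. Also, $\|D_vf\|_{L^\infty(\Omega)}\le Ch^s$ for unit $v\in V_*$.

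For each candidate, define

$$\Pi_V=P_{E_V}(I-S_V)P_{E_V},\qquad\ell(V)=\langle f,(I-\Pi_V)f\rangle=\|f-P_{E_V}f\|^2+\mathcal E_V(P_{E_V}f).$$

We have $0\le\Pi_V\le I$ and $\|\Pi_V\|_{\rm HS}^2\le CN_V$. The seminorm property, Lemma A.5, and the choice $g=f$ in (3) give

$$\ell(V)\ge\tfrac12\mathcal E_V(f),\qquad\ell(V_*)\le Ch^{2s},\qquad\|(I-\Pi_V)f\|^2\le\ell(V).\tag{10}$$

**Stage 1: selection.** Use half the data to form $J$ independent pairs $(\hat f_b,\hat f'_b)$ at level $\sigma=C\sqrt{J/n}$. In models (W) and (R), take $J=1$ and $\nu=C\log(1/h)$. In model (M), take an odd $J\asymp\log(1/h)$ with a large constant, and $\nu=10$. In both cases, the sample-size assumption ensures

$$\sigma^2\big(\sqrt{\nu N}+\nu\big)\le h^{2s}.\tag{11}$$

Apply Lemma A.4 with $B=\Pi_{V_*}-\Pi_V$. Here $\langle f,Bf\rangle=\ell(V)-\ell(V_*)$, and $\|Bf\|\le\ell(V)^{1/2}+\ell(V_*)^{1/2}$. Absorbing the linear noise term yields

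$$\langle\hat f_b,B\hat f'_b\rangle\ge\tfrac12\ell(V)-C\ell(V_*)-C\sigma^2\nu-C_1\sigma^2\sqrt\nu\big(\sqrt{N_V}+\sqrt{N_{V_*}}\big).\tag{12}$$

With probability at least $0.98$, simultaneously for all candidates, (12) holds for a majority of the indices $b$. This follows from a union bound, preceded in model (M) by Hoeffding's inequality.

Define

$$\mathcal L_b(V)=-\langle\hat f_b,\Pi_V\hat f'_b\rangle+C_1\sigma^2\sqrt{\nu N_V}-3C_2h^{2s}\dim V,$$

and let $\Delta(V,V')$ be the median over $b$ of $\mathcal L_b(V)-\mathcal L_b(V')$. Note that $\Delta$ is antisymmetric. For a sufficiently large constant $C_2$, (10)–(12) imply

$$\Delta(V,V_*)\ge\tfrac12\ell(V)-C_2h^{2s}+3C_2h^{2s}(k-\dim V).\tag{13}$$

Say that $V$ *survives* if $\Delta(V,V')\le C_2h^{2s}$ for every candidate $V'$. Let $\widetilde V$ be a survivor with the least orbit number. If there is none, output an arbitrary subspace.

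Suppose some unit $v\in V$ has $\operatorname{dist}(v,V_f)>h$. Lemma A.3 and (10) give $\ell(V)\ge c\varepsilon^{-2}h^{2s}$. For small $\varepsilon$, the right side of (13) then exceeds $C_2h^{2s}$. If there is no such $v$, then $\dim V\le k$, because $h<1$. The right side is then at least $-C_2h^{2s}$, and it is at least $2C_2h^{2s}$ when $\dim V<k$.

Consequently, $V_*$ survives. Every survivor has dimension $k$, has all its unit vectors within $h$ of $V_f$, and satisfies $\ell(V)\le4C_2h^{2s}$. With $\Pi=P_{E_{\widetilde V}}$, we obtain

$$\dim\widetilde V=k,\qquad\|P_{\widetilde V}-P_{V_f}\|_{\rm op}\le h,\qquad\|f-\Pi f\|\le Ch^s,\qquad\operatorname{rank}\Pi\le CN.\tag{14}$$

**Stage 2: averaged residuals.** Condition on (14) and put $W=\widetilde V^\perp$. For $u\in W$, we have $\operatorname{dist}(u,V_f)\ge|u|/2$. Fix a vector $v$ in an orthonormal basis of $\widetilde V$. There is a unique $w_*\in W$ with $v_*=v+w_*\in V_f$, and $|w_*|\le2h$.

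Let $K_h$ denote convolution at scale $h$ with a smooth compactly supported kernel of integral one whose moments of orders $1,\dots,s_0$ vanish. For $u\in\mathcal H$, define $R_u=K_hA_{v,T_0}D_u$, with outputs restricted to $\Omega_0$. These operators extend to $L^2(\Omega_1)$ and satisfy

$$\|R_u\|_{\rm op}\le C|u|/h,\qquad\|R_{v_*}\|_{\rm op}\le C,\qquad R_{v_*}f=0,\qquad\|R_uf\|_{\Omega_0}\ge c\lambda|u|\quad(u\in W).\tag{15}$$

For the first bound, write $U^v_\tau D_ug$ as a first-order operator applied to $U^v_\tau g$. Its coefficients are $O(|u|)$ in $C^1$, and we move the derivative onto the kernel. The second bound follows from $R_{v_*}=R_v+R_{w_*}$, (8), and $|w_*|\le2h$. The identity holds because $v_*\in V_f$.

For the last bound, $A_{v,T_0}D_uf$ has $C^{s-1}$ norm at most $C|u|$ near $\overline\Omega_0$. Applying $K_h$ changes it by at most $Ch^{s-1}|u|=C\varepsilon\lambda|u|$. Lemma A.2 applies because $\operatorname{dist}(v,V_f)\le h$, and it gives the claim for small $\varepsilon$.

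**Stage 2: a linear system.** From the remaining data, form two independent surrogates $\hat f,\hat f'$ at level $\sigma_0=Cn^{-1/2}\le\sigma$. Set

$$\widehat B(y,u)=\langle\hat f,R_y^*R_u\Pi\hat f'\rangle.$$

Define $\hat w\in W$ by requiring $\widehat B(v+\hat w,u)=0$ for all $u\in W$. If this system is singular, put $\hat w=0$.

For the analysis, choose a basis $(u_i)$ of $W$ such that the functions $R_{u_i}f$ are orthonormal. By (15), $|u_i|\le C/\lambda$ and $\|R_{u_i}\|_{\rm op}\le C/(\lambda h)=C\varepsilon h^{-s}$. By (14), $\|R_{u_i}\Pi f-R_{u_i}f\|_{\Omega_0}\le C\varepsilon$.

Apply Lemma A.4 with $\nu$ a large constant. With probability at least $0.98$, for all $i,j$ and all basis vectors $v$,

$$|\widehat B(u_j,u_i)-\mathbf 1_{i=j}|\le C\Big(\varepsilon+\frac{\sigma_0}{\lambda h}+\frac{\sigma_0^2\sqrt N}{(\lambda h)^2}\Big)\le C\varepsilon,$$

$$|\widehat B(v_*,u_i)|\le C\Big(\sigma_0+\frac{\sigma_0^2\sqrt N}{\lambda h}\Big).$$

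The first line uses (11). The second uses $R_{v_*}f=0$ and $\|R_{v_*}\|_{\rm op}\le C$.

For small $\varepsilon$, the matrix in the first line has an inverse of norm at most $2$. Since $\widehat B(\hat w-w_*,u_i)=-\widehat B(v_*,u_i)$, we conclude that

$$|\hat w-w_*|\le C\Big(\frac{\sigma_0}\lambda+\frac{\sigma_0^2\sqrt N}{\lambda^2h}\Big).$$

Let $\widehat V$ be the span of the corrected basis vectors $v+\hat w$. Both $\widehat V$ and $V_f$ are graphs of linear maps from $\widetilde V$ to $W$. Their distance is at most $C$ times the distance between these maps, which proves (4). The failure probabilities of the two stages and of the design events in model (R) sum to less than $0.1$. This proves Theorem 3.2. □

### A.5 Lower Bounds

The upper bound in Theorem 3.3(b) follows from Theorem 3.2 with $N\le Lh^{-r}$. We prove the remaining claims with a single construction. In this section $h$ is a different constant multiple of $\lambda^{1/(s-1)}$, fixed below.

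**The prior.** By analyticity, $\nabla\pi_0$ has rank $r$ somewhere in $\Omega_0$. Its critical values on $\overline\Omega$ form a compact null set, by Sard's theorem. We may therefore choose a closed ball $\mathsf B\subset\pi_0(\Omega_0)$ and $t_0>0$ with the following properties for $|t|,|t'|\le t_0$:

- A fixed neighborhood of $\mathsf B$ consists of regular values of $\pi_t$ on $\overline\Omega$.
- On a fixed ball $O\Subset\Omega_0$, the map $\pi_t$ and $d-r$ of the coordinates form a chart, and $\pi_t(\overline O)\subset\operatorname{int}\mathsf B$.
- $\rho(V_t,V_{t'})\ge c|t-t'|$.

For the last property, note that $V_t$ is the kernel of an analytic Gram matrix of constant rank, so it is smooth in $t$.

Let $j\in\mathbb Z^r$ range over the $\asymp h^{-r}$ cubes $h(j+[0,1)^r)$ contained in $\mathsf B$. Let $C_{t,j}\subset\Omega$ be the preimage of such a cube under $\pi_t$. Regularity gives $\operatorname{vol}(C_{t,j})\le Ch^r$, and the same holds for cubes enlarged by a fixed factor.

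Fix a nonzero $\psi\in C_c^\infty((0,1)^r)$. For signs $\epsilon_j\in\{-1,1\}$, put

$$\psi_{t,j}=c_0h^s\psi(\pi_t/h-j),\qquad f_{t,\epsilon}=\sum_j\epsilon_j\psi_{t,j}.$$

Extend $f_{t,\epsilon}$ beyond $\overline\Omega$ using a fixed cutoff. For small $c_0$, its $C^s$ norm is at most $L$. It is annihilated by $V_t$.

To check the gap, let $u\perp V_t$ be a unit vector and put $b=\xi_u\cdot\nabla\pi_t$. Fix a nonzero smooth function $0\le\chi\le1$ supported in $O$. Analyticity and compactness give $\int\chi|b|^2\ge c$, uniformly in $t$ and $u$. The matrix $\Gamma=\int\nabla\psi\nabla\psi^T$ is positive definite. Averaging over the cubes in the chart on $O$ gives

$$\|D_uf_{t,\epsilon}\|_{\Omega_0}^2\ge c_0^2h^{2s-2}\Big(\int\chi\,b^T\Gamma b-O(h)\Big)\ge c_1^2h^{2s-2}$$

for small $h$. Fix $h$ by $c_1h^{s-1}=\lambda$. Then $f_{t,\epsilon}\in\mathcal F(\lambda,r)$, and its symmetry is exactly $V_t$.

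**Proof of (d).** On $\Omega$, we have $|f_{t,\epsilon}|\le Ch^s$ and $|\partial_tf_{t,\epsilon}|\le Ch^{s-1}$. Take $f=f_{0,\epsilon}$ and $f'=f_{t,\epsilon}$.

**The Gaussian experiment.** Fewer samples make every task harder. In (a) and (c), we may thus take the largest permitted $n$. In all remaining cases, $n\ge h^{-2s-r/2}$ for small $\lambda$.

In model (W), let $\mu$ be Lebesgue measure on $\Omega$. In model (R), take the uniform design, condition on it, and let $\mu$ be its empirical measure. In both cases the data are

$$Y(g)=\sqrt n\langle f,g\rangle_\mu+Z(g),$$

where $Z$ is standard Gaussian white noise on $L^2(\mu)$.

We need $\mu(C_{t,j})\le Ch^r$ for all $t$ and $j$. In model (R), rounding $t$ to a grid of mesh $h$ places every cell inside one of $Ch^{-r-1}$ fixed sets of volume $O(h^r)$. Since $2s>d>r$, the quantity $nh^r$ is at least a positive power of $1/h$. Chernoff's inequality gives the required bound with probability $1-o(1)$. We condition on this event, which changes all probabilities by $o(1)$.

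Put $m_{t,j}=\sqrt n\,\psi_{t,j}$ and $\beta=nh^{2s+r}$. With norms in $L^2(\mu)$,

$$\|m_{t,j}\|^2\le C\beta,\qquad\|\partial_tm_{t,j}\|^2\le C\beta h^{-2}.\tag{16}$$

For fixed $t$, functions with different indices $j$ have disjoint supports. Let $\mathbb P_t$ be the law of the data under independent uniform signs, and let $\mathbb P_\varnothing$ be the law under $f=0$. Then

$$\frac{d\mathbb P_t}{d\mathbb P_\varnothing}=\prod_j\cosh\big(Y(m_{t,j})\big)\,e^{-\|m_{t,j}\|^2/2}.$$

Given the data and $t$, the signs are independent, with means $\tanh Y(m_{t,j})$.

**Proof of (b).** Drop the index $t$ and write a dot for $\partial_t$. The score of $\mathbb P_t$ is the sum of the independent terms

$$\tanh(Y(m_j))\,Y(\dot m_j)-\langle m_j,\dot m_j\rangle=\mathbb E[\epsilon_jZ(\dot m_j)\mid Y].$$

The right side shows that each term is centered, with variance at most $C\beta h^{-2}$. When $\beta\le1$, the left side and $|\tanh y|\le|y|$ bound the variance by

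$$\mathbb E[Y(m_j)^2Y(\dot m_j)^2]\le C\beta^2h^{-2}.$$

The Fisher information therefore satisfies $I(t)\le Ch^{-r-2}\min\{\beta,\beta^2\}$.

Now use $\operatorname{TV}(\mathbb P_0,\mathbb P_t)\le\frac12\int_0^t\sqrt{I}$. This is at most $0.1$ for

$$t=ch^{1+r/2}\big(\beta^{-1/2}+\beta^{-1}\big)\asymp\frac1{\lambda\sqrt n}+\frac{h^{1-2s-r/2}}n,$$

and this value is below $t_0$ when $n\ge Cn_*$. Since $\rho(V_0,V_t)\ge ct$, every estimator has error at least $ct/2$ with probability at least $0.4$ for some target. This proves (5).

**An overlap estimate.** Let $\Lambda_{t,t'}$ be the set of pairs $(x,y)$ that lie in a common cell $C_{t,j}$ and also in a common cell $C_{t',j'}$. We claim that, for some $0<\gamma\le1/2$,

$$\int_{-t_0}^{t_0}\!\int_{-t_0}^{t_0}\operatorname{vol}(\Lambda_{t,t'})\,dt\,dt'\le Ch^{r+\gamma}.\tag{17}$$

Some $(r+1)$-minor $\mathsf m(t,t',y)$ of the Jacobian of $(\pi_t,\pi_{t'})$ is not identically zero. Otherwise $\nabla\pi_t$ and $\nabla\pi_{t'}$ would have the same kernel on $O$, and analytic continuation would give $V_t=V_{t'}$.

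Consider a nonzero analytic function on a connected neighborhood of a compact set. Its sublevel sets in that compact set satisfy $\operatorname{vol}\{|\mathsf m|\le\eta\}\le C\eta^\alpha$ for some $\alpha>0$. This standard fact follows locally from Weierstrass preparation and the corresponding bound for monic polynomials in one variable. For each $y$, the admissible points $x$ occupy volume at most $Ch^r$. Hence pairs with $|\mathsf m(t,t',y)|\le\eta$ contribute at most $C\eta^\alpha h^r$ to (17).

For the other pairs, fix $t,t',x$. Cover $\{y\in\Omega:|\mathsf m|>\eta\}$ by $C\eta^{-d}$ balls of radius $c\eta$ centered in that set. Form a map to $\mathbb R^d$ from the $r+1$ components in the minor and the $d-r-1$ coordinates not used in it. At each center, its derivative has least singular value at least a constant multiple of $\eta$. The derivative is uniformly Lipschitz. For small $c$, the map is thus injective on each ball, with Jacobian at least $\eta/2$ in absolute value.

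The admissible points $y$ are mapped into a box of volume $Ch^{r+1}$. They therefore occupy volume at most $C\eta^{-d-1}h^{r+1}$. Taking $\eta=h^{1/(d+1+\alpha)}$ proves (17).

**Proof of (a).** The condition $n\le cn_*$ gives $\beta^2h^{-r}\le c_2\log(1/h)$, where $c_2$ can be made as small as we wish. In particular, $\beta\to0$.

Let $\mathcal I$ be either $[-t_0,-t_0/2]$ or $[t_0/2,t_0]$. Let $\mathbb P_{\mathcal I}$ be the average of $\mathbb P_t$ over $t\in\mathcal I$. For independent uniform $t,t'\in\mathcal I$, define the matrix $G_{jj'}=\langle m_{t,j},m_{t',j'}\rangle_\mu$. Orthogonality and (16) give

$$\|G\|_{\rm op}\le C\beta\le\tfrac12,\qquad\|G\|_{\rm HS}^2\le C\beta^2h^{-r}\le Cc_2\log(1/h).$$

Inequality (9) applies to vectors of independent signs, so

$$1+\chi^2(\mathbb P_{\mathcal I},\mathbb P_\varnothing)=\mathbb Ee^{\epsilon^TG\epsilon'}\le\mathbb Ee^{\|G\|_{\rm HS}^2}\le1+h^{-Cc_2}\,\mathbb E\|G\|_{\rm HS}^2.$$

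Also,

$$\|G\|_{\rm HS}^2\le Cn^2h^{4s}\sum_{j,j'}\mu(C_{t,j}\cap C_{t',j'})^2=Cn^2h^{4s}(\mu\otimes\mu)(\Lambda_{t,t'}).$$

In model (R), the average of $(\mu\otimes\mu)(\Lambda_{t,t'})$ over designs is at most $C\operatorname{vol}(\Lambda_{t,t'})+1/n$, and $1/n\le h^{r+\gamma}$. In both models, (17) thus gives

$$\mathbb E\|G\|_{\rm HS}^2\le C\beta^2h^{-r}h^\gamma\le Ch^\gamma\log(1/h).$$

Choose $c_2$ so that $Cc_2<\gamma$. Then the divergence, averaged over the retained designs, tends to zero. Both mixtures $\mathbb P_{\mathcal I}$ are therefore within total variation $o(1)$ of $\mathbb P_\varnothing$, and hence of each other. Their symmetry subspaces are at distance at least $ct_0$. Every estimator has constant error with probability at least $1/2-o(1)$ for some target, which proves (a).

**Proof of (c).** Fix $t=0$, so that the symmetry is known. Now $\beta$ is at most a small constant. By disjointness of supports, $\|\mathcal Au\|_{\Omega_0}$ does not depend on the signs. Fix a unit vector $u$ attaining $\|\mathcal A\|_{\rm op}$.

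The functions $g_j=D_u\psi_{0,j}$ are orthogonal in $L^2(\Omega_0)$. The weights $\omega_j=\|g_j\|_{\Omega_0}^2/\|\mathcal A\|_{\rm op}^2$ sum to one. Each is at most $Ch^r$, because $\|g_j\|_{\Omega_0}^2\le Ch^{2s-2+r}$ and $\|\mathcal A\|_{\rm op}\ge\lambda$.

Let $\hat\epsilon_j$ be the sign of $\langle\widehat{\mathcal A}u,g_j\rangle$, with ties broken arbitrarily. Bessel's inequality gives

$$\frac{\|\widehat{\mathcal A}-\mathcal A\|_{\rm op}^2}{\|\mathcal A\|_{\rm op}^2}\ge\Xi:=\sum_j\omega_j\mathbf 1\{\hat\epsilon_j\ne\epsilon_j\}.$$

Given the data, the summands are independent. Their sum has conditional mean at least $\frac12-\frac12\sum_j\omega_j|Y(m_{0,j})|$ and conditional variance at most $Ch^r$. Moreover, $\mathbb E|Y(m_{0,j})|\le C\sqrt\beta$.

For small $\beta$, Markov's inequality makes the conditional mean at least $0.4$ with probability at least $0.95$. Chebyshev's inequality then gives $\Xi\ge1/4$ with probability at least $0.9$ for small $h$. Some choice of signs attains at least this probability. This completes the proof of Theorem 3.3. □

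### A.6 Orbit Numbers

*Proof of Proposition 4.1.* (a) Fix $x_0\in\overline\Omega_1$. Choose $d-r$ unit generators in $V$ whose fields are independent at $x_0$, and an $r$-dimensional disc $\Sigma$ through $x_0$ transverse to them. The map

$$(\tau,y)\mapsto\phi^{v_1}_{\tau_1}\cdots\phi^{v_{d-r}}_{\tau_{d-r}}y,\qquad y\in\Sigma,$$

is a local diffeomorphism at $(0,x_0)$. Every nearby point is therefore joined to $\Sigma$ by a short $V$-path, and this persists under small changes of $V$. Finitely many discs suffice for $\overline\Omega_1$, and each is covered by $Ch^{-r}$ balls.

(b) Let $x_0$ lie on an orbit of maximal dimension, and let $\Sigma=\{Bx_0:B\in V\}^\perp$. This linear space has dimension $r$. Given $x$, choose $y\in Hx$ to maximize $\langle y,x_0\rangle$. Differentiating gives $\langle By,x_0\rangle=0$ for all $B\in V$. Since $B$ is skew-symmetric, $y\in\Sigma$.

Every element of $H$ is the exponential of an element of $V$ of bounded norm. Thus a $V$-path of bounded duration joins $x$ to $y$, and it stays in $\Omega$. Finally, $\Sigma\cap\Omega$ is covered by $Ch^{-r}$ balls. These bounds are uniform over conjugates of $H$ in $\mathrm{SO}(d)$. □
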